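# Optimal $L_q$ Sampling Rates and Local Error Bounds for a Deep Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Keene & Welper bound the approximation, estimation and optimization errors of a gradient descent trained deep network in a single theorem. Their bounds hold in $L_2$ for Sobolev smoothness below $1/2$, and they require either more samples than width or a smoothed loss. We remove these restrictions. For the ordinary least squares loss and any relation between width and sample size, we bound the error in every $L_q$ norm for targets with smoothness measured in any $L_p$. The estimation error matches the lower bound for arbitrary algorithms, without extra logarithms. A second result shows that training is local: singularities of the target away from a region and its mirror image do not reduce the sampling rate on that region. Both results rest on a pointwise decay estimate for the Green function of the sampled neural tangent kernel. They require two-sided eigenvalue bounds for the limiting kernel, which we verify for a family of activations that includes ELU.

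## 1 Introduction

We study how well a fully connected network $f_\theta$ of width $m$ recovers a function $f$ on the sphere $\mathbb S=\mathbb S^{d-1}$, of dimension $D=d-1\ge1$, from its values at $N$ random points. The weights are found by gradient descent on

$$\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N|f_\theta(x_i)-f(x_i)|^2. \tag{1}$$

The question is whether this generic procedure uses the samples as efficiently as the best algorithm designed for a given smoothness class and error norm.

### 1.1 Literature Review

Throughout, the eigenvalues of the neural tangent kernel (NTK) of Jacot et al. (2018) decay like $l^{-2\beta}$ in the degree $l$, and $t$ is the learning rate times the number of steps.

**Unified Error Bounds:** Welper (2024a;b) proves approximation rates for training on the continuous $L_2$ loss. Keene & Welper add the estimation error. For $f\in H^s$ with $s<1/2$ and a coercive NTK, their Theorem 2.2 gives

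$$\|f_\theta-f\|_2^2\lesssim m^{-a}+m^bN^{-c},\qquad a<\frac s{4\beta},\quad b>0,\quad c=\frac s{2\beta}.$$

Their Theorem 2.4 achieves $b=0$, with no larger $c$, after replacing point values by local averages. Both theorems use uniform samples and train one layer.

**Estimation Error:** For noisy labels, early stopped gradient descent attains the squared $L_2$ error $N^{-2s/(2s+D)}$ if $2s+D>2\beta$. Nguyen & Mücke (2024) show this for shallow networks, with width about $t^{3-2s/\beta}$ for $s<\beta$. Zhou et al. (2026a) show it for smooth deep networks of width about $t^{4+s/\beta}$; see Zhou et al. (2026b) for ReLU. Exact labels as in (1) permit faster rates. Long et al. (2024) obtain them for kernel ridge regression, in Hilbert space norms and up to logarithms.

**Optimal Recovery:** The best randomized algorithms recover $W^s_p$ functions in $L_q$ at the rate $N^{-s/D+(1/p-1/q)_+}$ (Mathé, 1991; Heinrich, 2009). For integer $s>D/p$, Krieg et al. (2022) attain this rate with i.i.d. samples, apart from an unavoidable logarithm if $p=q=\infty$. They use moving least squares with a bandwidth adapted to the gaps in the sample.

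### 1.2 New Contributions

For targets with $s<2\beta$ derivatives in $L_p$, we prove bounds of the form

$$\|f_\theta-f\|_{q}\lesssim m^{-a}+N^{-s/D+(1/p-1/q)_+},\qquad 1\le p,q\le\infty,$$

with $N/\log N$ in place of $N$ if $p=q=\infty$.

**Optimal Estimation in all Norms:** The second term is optimal and independent of the width. The range includes uniform errors as well as discontinuous and unbounded targets. We are not aware of an earlier result that gives these rates for gradient descent on a standard deep network, even at infinite width.

**Locality:** The sampling rate on a subset depends only on the smoothness of the target near that subset and its mirror image.

**Setting:** We use the loss (1), allow nonuniform samples and train any set of layers. The width only has to exceed $t^{3+\epsilon}$.

### 1.3 Overview

Spectral calculus only controls Hilbert space norms. We instead estimate how much a single label influences the trained function at a given point, which is the equivalent kernel in the sense of Silverman (1984).

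**Structure of the NTK:** The NTK is positive definite on spheres of every dimension. Using the recurrence that links these dimensions (see Gneiting, 2013), we show that eigenvalue bounds alone force its inverse to be almost local.

**Energy Decay:** We then adapt the energy argument by which Hangelbroek et al. (2010), following Matveev, prove decay of Lagrange functions for local norms and quasi-uniform points. Our norm is nonlocal, which produces tail terms as in fractional elliptic problems (Di Castro et al., 2016). Our points have gaps, which we absorb into a random local scale, an idea used by Gloria et al. (2020) and Krieg et al. (2022).

## 2 Main Results

### 2.1 Setup

**Notations** Constants in $\lesssim$ and $\sim$ may depend on the dimension, depth, width ratios, activation, learning rate, density bounds and fixed exponents. They do not depend on $m$, $N$, $f$ or the number of steps. The norms $\|\cdot\|_p$ refer to the normalized surface measure $dx$, and $B(y,\rho)$ is an open geodesic cap. We write

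$$\operatorname{dist}(x,y)=\arccos|x^Ty|$$

for the distance between the pairs $\pm x$ and $\pm y$.

Fix a smooth function $\chi$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Let $P_j$ multiply spherical harmonics of degree $l$ by $\chi(l/2^j)$, and set $\Delta_0=P_0$, $\Delta_j=P_j-P_{j-1}$. We measure smoothness by the Besov norm

$$\|u\|_{B^s_p}:=\sup_{j\ge0}2^{js}\|\Delta_ju\|_p .$$

This space, usually written $B^s_{p,\infty}$, contains $W^s_p$. In particular, it contains $H^s$ if $p=2$ and the Hölder class $C^s$ if $p=\infty$ (see Dai & Xu, 2013).

**Network** As in Keene & Welper, let

$$f^1(x)=W^0x,\qquad f^{\ell+1}(x)=m_\ell^{-1/2}W^\ell\sigma(f^\ell(x)),\quad \ell=1,\dots,L,$$

with hidden widths $m_\ell\sim m$ and scalar output. Initially, all entries are independent. They are Rademacher in $W^L$ and standard normal otherwise. The vector $\theta$ collects the matrices $W^\ell$ for $\ell$ in a fixed nonempty set $\Lambda\subset\{0,\dots,L\}$ and carries the Euclidean norm. Keene & Welper use $\Lambda=\{L-1\}$.

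All results hold both for the *plain* network $f_\theta=f^{L+1}$ and for the *centered* network, in which the initial output is subtracted (Chizat et al., 2019).

**Neural Tangent Kernel** For $\xi=x^Ty$, set $\Sigma^0(\xi)=\xi$ and

$$\Sigma^{\ell}(\xi)=\mathbb E[\sigma(u)\sigma(v)],\qquad\dot\Sigma^{\ell}(\xi)=\mathbb E[\sigma'(u)\sigma'(v)],$$

where $(u,v)$ is centered Gaussian with variances $\Sigma^{\ell-1}(1)$ and covariance $\Sigma^{\ell-1}(\xi)$. The NTK is

$$\Gamma(x,y)=\Gamma(\xi)=\sum_{\ell\in\Lambda}\Sigma^\ell(\xi)\prod_{j=\ell+1}^L\dot\Sigma^j(\xi). \tag{2}$$

The operator $Hu=\int\Gamma(\cdot,y)u(y)\,dy$ acts on harmonics of degree $l$ by an eigenvalue $\lambda_l$.

**Training** For a fixed learning rate $0<\gamma\le1/(2\Gamma(1))$, define

$$\theta^{n+1}=\theta^n-\gamma\nabla\mathcal L(\theta^n),\qquad \kappa^n=f_{\theta^n}-f,\qquad t=\gamma n.$$

### 2.2 Result I: Global Errors

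**Assumption 2.1.**

1. *The derivative $\sigma'$ is bounded and Lipschitz.*
2. *The eigenvalues satisfy $\lambda_l\sim(1+l)^{-2\beta}$ with $\beta>D/2$.*
3. *The target is in $L_2$. The $x_i$ are i.i.d., independent of the initial weights, with a density bounded above and away from zero.*
4. *The exponents satisfy $1\le p,q\le\infty$, $s<2\beta$ and $\bar s:=s-D(1/p-1/q)_+>0$.*

The resolution of the sample is

$$h=(\log N/N)^{1/D}\ \text{ if }p=q=\infty,\qquad h=N^{-1/D}\ \text{ otherwise}.$$

**Theorem 2.2.** *Let Assumption 2.1 hold, $0<\alpha<1/3$ and $0<\delta<1$. There are constants $C,m_0,N_0$ such that for all $m\ge m_0$, $N\ge N_0$ and each $n\ge1$ with*

$$t=\gamma n\le\min\{m^\alpha,h^{-2\beta}\}, \tag{3}$$

*with probability at least $1-\delta$,*

$$\|\kappa^n\|_q\le C\,t^{-\bar s/(2\beta)}\|\kappa^0\|_{B^s_p}.$$

*In particular, the last step allowed by (3) satisfies*

$$\|f_{\theta^n}-f\|_q\le C\left(m^{-\alpha\bar s/(2\beta)}+h^{\bar s}\right)\|\kappa^0\|_{B^s_p}. \tag{4}$$

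*The constants $C$ and $N_0$ are independent of $f$, and $m_0$ depends on $f$ only through an upper bound for $\|f\|_2$.*

The proof is in Section C.3. Apart from the logarithm at $p=q=\infty$, the stopping time does not involve $s$, $p$, $q$ or the target. For $p=q=2$, the bound reads

$$\|f_{\theta^n}-f\|_2^2\lesssim\left(m^{-\alpha s/\beta}+N^{-2s/D}\right)\|\kappa^0\|_{H^s}^2 .$$

Compared with both theorems of Keene & Welper, the width exponent rises from below $s/(4\beta)$ to any number below $s/(3\beta)$. The sample exponent rises from at most $s/(2\beta)$ to $2s/D$. The following classical lower bound, proved for our setting in Section D.3, shows that the sample term in (4) cannot be improved.

**Proposition 2.3.** *For large $N$ and every possibly randomized method that maps the data $(x_i,f(x_i))_{i\le N}$ to a function $\hat f$, there is a smooth $f$ with $\|f\|_{B^s_p}\le1$ such that $\|\hat f-f\|_q\gtrsim h^{\bar s}$ with probability at least $1/4$.*

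**Remark 2.4.** For the centered network, $\kappa^0=-f$. For the plain network and $s<1$, Lemma D.1 bounds $\|f_{\theta^0}\|_{B^s_p}$ in probability, uniformly in $m$. In that case $\|\kappa^0\|_{B^s_p}$ can be replaced by $1+\|f\|_{B^s_p}$.

### 2.3 Result II: Local Errors

**Motivation** A single jump limits the global smoothness of a target. Every neuron has global support, so one might expect the jump to slow convergence on the entire sphere. The next result shows that the sampling rate away from the jump and its mirror image is unaffected.

**Theorem 2.5.** *Let Assumption 2.1 hold, $0<\alpha<1/5$, $0<\delta<1$ and $r_0>0$. Let $K\subset\mathbb S$ be closed and let $g\in B^s_p$, possibly depending on the initial weights, satisfy*

$$\kappa^0=g\quad\text{on }\{x:\operatorname{dist}(x,K)<r_0\}.$$

*Then, with constants as in Theorem 2.2 that may also depend on $r_0$, for $m\ge m_0$, $N\ge N_0$ and each $n\geq 1$ satisfying (3), with probability at least $1-\delta$,*

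$$\|\kappa^n\|_{L_q(K)}\le C\,t^{-\bar s/(2\beta)}\left(\|g\|_{B^s_p}+\|\kappa^0-g\|_2\right).$$

The proof is in Section C.3. As an example, train a centered network with $m^\alpha\ge h^{-2\beta}$ on the indicator function of a cap. This target lies in $H^s$ only for $s<1/2$. Yet on every closed set that avoids the boundary of the cap and its mirror image, the uniform error is $O((\log N/N)^{s/D})$ for every $s<2\beta$.

### 2.4 Activation Functions

Eigenvalue asymptotics for the fully trained NTK are due to Bietti & Bach (2021) for ReLU and to Holzmüller & Schölpple (2026) for activations with one singular point. We need a variant that allows frozen layers.

**Proposition 2.6.** *Let $k\ge2$ and let $\sigma$ be neither even nor odd. Suppose that $\sigma',\dots,\sigma^{(k)}$ are bounded and that the distribution $\sigma^{(k+1)}$ is a bounded function plus a nonzero multiple of the Dirac mass at zero. If $\Lambda$ meets $\{1,\dots,L-1\}$, then items 1 and 2 of Assumption 2.1 hold with $2\beta=D+2k-1$.*

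The proof is in Section D.2. Examples are ELU, with $k=2$, and $\sigma(x)=x+x_+^ke^{-x}$. For $k\ge5$, the latter also meets the smoothness conditions of Keene & Welper. For these activations, our theorems contain no unverified hypothesis on the NTK.

### 2.5 Sketch of Proof

Let $\mu_N=\frac1N\sum_i\delta_{x_i}$, let $\|\cdot\|_N$ be the norm of $L_2(\mu_N)$, and define

$$H_Nu=\int\Gamma(\cdot,y)u(y)\,d\mu_N(y),\qquad \mathcal R^n=(I-\gamma H_N)^n .$$

Section A shows that $\kappa^n$ is uniformly close to $\mathcal R^n\kappa^0$, provided that $\mathcal R^n$ is stable in the supremum norm. A contour integral reduces $\mathcal R^n$ to the Green functions $G_z(x,\cdot)=(z+H_N)^{-1}\Gamma(x,\cdot)$ with $|z|\ge1/t$. With $\tau=|z|^{1/(2\beta)}$, the central estimate is

$$|G_z(x,y)|\lesssim\omega_\tau(x)^b\,\tau^{-D}\left(1+\operatorname{dist}(x,y)/\tau\right)^{-a},\qquad a>D.$$

It is proved in Section B for every point set. The factor $\omega_\tau(x)$ measures the gaps in the sample near $\pm x$. Its maximum over $x$ can grow with $N$, but its moments at a fixed $x$ are bounded. Section C uses this to avoid logarithmic losses.

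## 3 Conclusion

Gradient descent on the least squares loss recovers Besov functions at the optimal sampling rate in every $L_q$ norm, with a separate width term, and it adapts to local smoothness.

Unlike Keene & Welper, we use an upper bound on the NTK eigenvalues in addition to coercivity, and we work at a fixed confidence level rather than with exponentially small failure probability. We do not claim that the width exponent is optimal. ReLU networks and training beyond the time (3) are not covered.

## References

- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang (2019). On exact computation with an infinitely wide neural net. *NeurIPS*.
- A. Bietti, F. Bach (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- L. Chizat, E. Oyallon, F. Bach (2019). On lazy training in differentiable programming. *NeurIPS*.
- F. Dai, Y. Xu (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer.
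- A. Daniely, R. Frostig, Y. Singer (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- A. Di Castro, T. Kuusi, G. Palatucci (2016). Local behavior of fractional $p$-minimizers. *Ann. Inst. H. Poincaré C*.
- A. Gloria, S. Neukamm, F. Otto (2020). A regularity theory for random elliptic operators. *Milan J. Math.*
- T. Gneiting (2013). Strictly and non-strictly positive definite functions on spheres. *Bernoulli*.
- T. Hangelbroek, F. Narcowich, J. Ward (2010). Kernel approximation on manifolds I: Bounding the Lebesgue constant. *SIAM J. Math. Anal.*
- S. Heinrich (2009). Randomized approximation of Sobolev embeddings II, III. *J. Complexity*.
- D. Holzmüller, M. Schölpple (2026). Beyond ReLU: How activations affect neural kernels and random wide networks. *AISTATS*; arXiv:2506.22429.
- A. Jacot, F. Gabriel, C. Hongler (2018). Neural tangent kernel. *NeurIPS*.
- B. Keene, G. Welper. Approximation, estimation and optimization errors for a deep neural network. OpenReview dzND5haNvA.
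- D. Krieg, E. Novak, M. Sonnleitner (2022). Recovery of Sobolev functions restricted to iid sampling. *Math. Comp.*; arXiv:2108.02055.
- Y. Li, W. Gan, Z. Shi, Q. Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. Preprint.
- C. Liu, L. Zhu, M. Belkin (2020). On the linearity of large non-linear models. *NeurIPS*.
- J. Long, X. Peng, L. Wu (2024). Optimal rates and saturation for noiseless kernel ridge regression. arXiv:2402.15718.
- P. Mathé (1991). Random approximation of Sobolev embeddings. *J. Complexity*.
- F. Narcowich, J. Ward, H. Wendland (2005). Sobolev bounds on functions with scattered zeros. *Math. Comp.*
- M. Nguyen, N. Mücke (2024). How many neurons do we need? arXiv:2309.08044.
- B. Silverman (1984). Spline smoothing: The equivalent variable kernel method. *Ann. Statist.*
- G. Szegő (1975). *Orthogonal Polynomials*. AMS.
- G. Welper (2024a). Approximation and gradient descent training with neural networks. arXiv:2405.11696.
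- G. Welper (2024b). Approximation results for gradient descent trained neural networks. arXiv:2309.04860.
- J. Zhou, P. Wang, D. Wagner, Y. Lei, M. Kloft, Y. Ying (2026a). Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent. arXiv:2606.06772.
- J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou (2026b). Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.

# A Gradient Descent Convergence

We begin with a deterministic comparison, valid for any model that is continuously differentiable in $\theta$.

**Theorem A.1.** *Let $n\ge1$ and $t=\gamma n$. Suppose that $C_t\ge1$ and $\eta>0$ satisfy $4C_t\eta t\le1$ and:*

1. *$\|\mathcal R^ku\|_\infty\le C_t\|u\|_\infty$ for all continuous $u$ and $k\le n$.*
2. *$|\langle\nabla f_\theta(x),\nabla f_{\theta'}(y)\rangle-\Gamma(x,y)|\le\eta$ for all $x,y$ and all $\theta,\theta'$ within distance $4\sqrt t\,\|\kappa^0\|_N$ of $\theta^0$. The gradients are continuous in the input.*

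*Then*

$$\|\kappa^n-\mathcal R^n\kappa^0\|_\infty\le2C_t\eta\gamma\sum_{k<n}\|\mathcal R^k\kappa^0\|_{L_1(\mu_N)}. \tag{5}$$

*Proof.* Integrating along one gradient descent step gives

$$\kappa^{k+1}=\kappa^k-\gamma\int\Gamma_k(\cdot,y)\kappa^k(y)\,d\mu_N(y),\qquad \Gamma_k(x,y)=\int_0^1\langle\nabla f_{\theta^k+v(\theta^{k+1}-\theta^k)}(x),\nabla f_{\theta^k}(y)\rangle\,dv. \tag{6}$$

We first show by induction that the iterates stay in the ball of item 2. On this ball, $\gamma\|\nabla f_\theta(x)\|^2\le\gamma(\Gamma(1)+\eta)\le1$. Suppose that it contains $\theta^0,\dots,\theta^k$, with $k<n$. For $i<k$, we have $\|\kappa^{i+1}-\kappa^i\|_N^2\le\gamma\|\nabla\mathcal L(\theta^i)\|^2$, and $\Gamma_i$ differs from $\langle\nabla f_{\theta^i}(x),\nabla f_{\theta^i}(y)\rangle$ by at most $2\eta$. Squaring (6) yields

$$\|\kappa^{i+1}\|_N^2\le(1+4\gamma\eta)\|\kappa^i\|_N^2-\gamma\|\nabla\mathcal L(\theta^i)\|^2 .$$

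Since $4\eta t\le1$, it follows that $\|\kappa^i\|_N^2\le e\|\kappa^0\|_N^2$ for $i\le k$ and $\gamma\sum_{i<k}\|\nabla\mathcal L(\theta^i)\|^2\le4\|\kappa^0\|_N^2$. By Cauchy–Schwarz, $\|\theta^k-\theta^0\|\le2\sqrt t\|\kappa^0\|_N$. The next step has length at most $\sqrt\gamma\|\kappa^k\|_N\le2\sqrt t\|\kappa^0\|_N$, which closes the induction.

Thus $|\Gamma_k-\Gamma|\le\eta$ for all $k<n$. By (6),

$$\kappa^j-\mathcal R^j\kappa^0=-\gamma\sum_{k<j}\mathcal R^{j-1-k}\int(\Gamma_k-\Gamma)(\cdot,y)\kappa^k(y)\,d\mu_N(y).$$

Hence $E:=\max_{j\le n}\|\kappa^j-\mathcal R^j\kappa^0\|_\infty$ satisfies

$$E\le C_t\eta\gamma\sum_{k<n}\|\mathcal R^k\kappa^0\|_{L_1(\mu_N)}+C_t\eta tE.$$

Absorbing the last term proves (5). $\square$

# B Kernels

Let $\mathcal H$ be the complexified reproducing kernel Hilbert space of $\Gamma$. By Assumption 2.1, it equals $H^\beta(\mathbb S)$ with equivalent norms. On $\mathcal H$, the operator $H_N$ is self-adjoint, satisfies $\langle H_Nu,v\rangle_{\mathcal H}=\langle u,v\rangle_N$, and has spectrum in $[0,\Gamma(1)]$.

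## B.1 The Inverse of the NTK

For a function $F$ on $[-1,1]$, let $\lambda_l^{(d)}[F]$ be the eigenvalues of the kernel $F(x^Ty)$ on $\mathbb S^{d-1}$. The Funk–Hecke and Rodrigues formulas give

$$\lambda_l^{(d)}[\xi^n]=\frac{n!}{2^n\,i!\,(d/2)_{i+l}}\quad\text{if }n=l+2i,\ i\in\mathbb N_0, \tag{7}$$

and zero otherwise, where $(\cdot)_j$ is the rising factorial. Write $\partial c_l=c_l-c_{l+2}$. Formula (7) implies

$$\partial\lambda_l^{(d)}[F]=\frac{2l+d}{d}\,\lambda_l^{(d+2)}[F] \tag{8}$$

for monomials, and therefore for all power series with summable coefficients. By Hermite expansion, $\Sigma^\ell$, $\dot\Sigma^\ell$ and $\Gamma$ are such series, with nonnegative coefficients (Daniely et al., 2016).

**Lemma B.1.** *For every $M$, the integral kernels of $\Delta_j$ and $2^{-2\beta j}H^{-1}\Delta_j$ are bounded in absolute value by $C_M2^{jD}(1+2^j\operatorname{dist}(x,y))^{-M}$.*

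*Proof.* Say that a sequence has *order* $o$ if $|\partial^rc_l|\le C_r(1+l)^{o-r}$ for all $r\ge0$. By the discrete Leibniz rule, orders add under products. If $c$ has order $o$ and $|c_l|\gtrsim(1+l)^o$, then $1/c$ has order $-o$.

Abbreviate $\lambda^{(d')}=\lambda^{(d')}[\Gamma]$. These sequences are nonnegative for every $d'$. By (8), they are therefore nonincreasing along each parity class. For $l\ge8$, choose $l'\equiv l\pmod2$ with $|l'-l/2|\le1$. Summing (8) over $l',l'+2,\dots,l$ gives

$$l^2\lambda_l^{(d'+2)}\lesssim\lambda_{l'}^{(d')}.$$

By induction, $\lambda_l^{(d+2k)}\le C_k(1+l)^{-2\beta-2k}$ for all $k$. A second induction, on the number of differences and simultaneously for all $k$, now shows by (8) that $\lambda^{(d+2k)}$ has order $-2\beta-2k$. The lower eigenvalue bound then implies that $1/\lambda_l$ has order $2\beta$.

Consequently, both operators in the lemma have multipliers of order zero, uniformly in $j$. For $j\ge1$, these are supported in $[2^{j-1},2^{j+1}]$. Let $F$ be the corresponding polynomial kernel and fix an integer $k\ge M$. The claim is trivial for bounded $j$, so assume $2^j\ge8k$. By (8), the sequence $\lambda^{(d+2k)}[F]$ is $O(2^{-2kj})$ and supported on $l\sim2^j$.

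Expand $F$ in dimension $d'=d+2k$. The harmonics of degree $l$ have multiplicity $O(l^{d'-2})$. The Gegenbauer polynomial, normalized to one at $\xi=1$, is $O((1+l\sin\phi)^{-(d'-2)/2})$ at $\xi=\cos\phi$ (Szegő, 1975, Theorem 7.32.2). Therefore

$$|F(\cos\phi)|\lesssim2^j\,2^{-2kj}\,2^{j(d+2k-2)}(1+2^j\sin\phi)^{-k}=2^{jD}(1+2^j\sin\phi)^{-k}.$$

Finally, $\sin\phi\sim\operatorname{dist}(x,y)$ if $\cos\phi=x^Ty$. $\square$

We record two consequences. First, $\langle u,v\rangle_{\mathcal H}=\sum_j\langle H^{-1}\Delta_ju,v\rangle_{L_2}$. Summing the kernel bounds gives

$$|\langle u,v\rangle_{\mathcal H}|\lesssim\iint\frac{|u(y)||v(y')|}{\operatorname{dist}(y,y')^{D+2\beta}}\,dy\,dy' \tag{9}$$

for $u,v\in\mathcal H$ whose supports have positive distance.

Second, $\Delta_j=(\Delta_{j-1}+\Delta_j+\Delta_{j+1})\Delta_j$, with $\Delta_{-1}=0$. For $p\le q$, Young's inequality yields

$$\|H^{-1}\Delta_ju\|_p\lesssim2^{2\beta j}\|\Delta_ju\|_p,\qquad\|\Delta_ju\|_q\lesssim2^{jD(1/p-1/q)}\|\Delta_ju\|_p.$$

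For $0<\tau\lesssim1$, let $u_\tau=P_Ju$ with $2^J\sim1/\tau$. Since $s<2\beta$ and $\bar s>0$, summing geometric series gives

$$\|u-u_\tau\|_p+\tau^{2\beta}\|H^{-1}u_\tau\|_p\lesssim\tau^s\|u\|_{B^s_p},\qquad\|u-u_\tau\|_q\lesssim\tau^{\bar s}\|u\|_{B^s_p}. \tag{10}$$

## B.2 Local Sobolev Inequalities

Cover $\mathbb S$ by two stereographic charts on opposite caps of radius $2\pi/3$. For open $U\subset\mathbb S$, let $|v|_U^2$ be the sum of the squared Sobolev–Slobodeckij seminorms of order $\beta$ over the two chart images of $U$. It depends only on $v|_U$, and $\|v\|_{\mathcal H}^2\sim\|v\|_2^2+|v|_{\mathbb S}^2$. The integral form of the seminorm shows that

$$\sum_i|v|_{U_i}^2\lesssim|v|_U^2,\qquad\Big\|\sum_iv_i\Big\|_{\mathcal H}^2\lesssim\sum_i\|v_i\|_{\mathcal H}^2, \tag{11}$$

if the sets $U_i\subset U$, respectively the supports of the $v_i$, have bounded overlap.

A cap $B$ of radius $\rho\le\rho_0:=1/10$ is a Euclidean ball in one of the charts. Rescaling it to the unit ball gives two standard estimates. For some $\zeta>0$ and all $y,y'\in B$, the Sobolev embedding yields

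$$|v(y)-v(y')|\lesssim(|y-y'|/\rho)^\zeta\rho^{-D/2}\left(\|v\|_{L_2(B)}+\rho^\beta|v|_B\right). \tag{12}$$

For $\psi\in C_c^\infty(B)$ with $|\nabla^j\psi|\lesssim\rho^{-j}$, we have

$$\|\psi v\|_{\mathcal H}\lesssim|v|_B+\rho^{-\beta}\|v\|_{L_2(B)}. \tag{13}$$

Let $c_0>0$ be a small constant, fixed in Lemma C.1. Call $B$ *well sampled* if every cap $B'\subset B$ of radius $c_1\rho$ has $\mu_N(B')\ge c_0(c_1\rho)^D$. The next lemma is a sampling inequality in the spirit of Narcowich et al. (2005).

**Lemma B.2.** *If $c_1$ is a sufficiently small constant, every well sampled cap of radius $\rho\le\rho_0$ satisfies*

$$\|v\|_{L_2(B)}^2\lesssim\rho^D\sup_B|v|^2\lesssim\rho^{2\beta}|v|_B^2+\int_B|v|^2d\mu_N .$$

*Proof.* Each $y\in B$ lies in a cap $B'\subset B$ of radius $c_1\rho$. This cap contains a sample $y'$ with $|v(y')|^2\le c_0^{-1}(c_1\rho)^{-D}\int_B|v|^2d\mu_N$. By (12),

$$|v(y)-v(y')|\lesssim c_1^\zeta\left(\sup_B|v|+\rho^{\beta-D/2}|v|_B\right).$$

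Take the supremum over $y$ and absorb the term $\sup_B|v|$. $\square$

## B.3 Decay of the Green Function

Fix $0<\vartheta\le1/2$ so small that

$$a:=D/2+2\beta(1-\vartheta)>D/2+s.$$

Note that $a\ge D/2+\beta>D$. For $\tau>0$, let $\omega_\tau(x)$ be the smallest $w\ge1$ such that

$$\mu_N(B(y,\rho))\ge c_0\rho^D\quad\text{whenever}\quad w\tau\left(1+\operatorname{dist}(x,y)/\tau\right)^\vartheta<\rho\le1. \tag{14}$$

Thus larger gaps are tolerated far from $\pm x$.

Call $z\in\mathbb C$ *admissible* if $0<|z|\le1/\gamma$ and $|z+\mu|\ge(|z|+\mu)/3$ for all $\mu\in[0,\Gamma(1)]$. For such $z$, the function $G_z(x,\cdot)=(z+H_N)^{-1}\Gamma(x,\cdot)$ is well defined, and $G_z(x,y)=G_z(y,x)$.

**Theorem B.3.** *There is a constant $b\geq 1$ such that the following holds for every point set. Let $z$ be admissible, $\tau=|z|^{1/(2\beta)}$, $x\in\mathbb S$, $R\ge0$ and $U=\{y:\operatorname{dist}(x,y)\ge R\}$. Then*

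$$\tau^{D/2}\sup_U|G_z(x,\cdot)|+\|G_z(x,\cdot)\|_{L_2(U,\mu_N)}\lesssim\omega_\tau(x)^b\,\tau^{-D/2}(1+R/\tau)^{-a}.$$

*Proof.* Write $G=G_z(x,\cdot)$ and $\omega=\omega_\tau(x)$, and define

$$\mathfrak a(u,v)=z\langle u,v\rangle_{\mathcal H}+\langle u,v\rangle_N,\qquad\|v\|_z^2=\tau^{2\beta}\|v\|_{\mathcal H}^2+\|v\|_N^2,$$

$$E(v,V)=\tau^{2\beta}|v|_V^2+\int_V|v|^2d\mu_N .$$

Then $E(v,\mathbb S)\lesssim\|v\|_z^2$. The reproducing property and admissibility give

$$\mathfrak a(G,v)=\overline{v(x)},\qquad|\mathfrak a(u,v)|\le\|u\|_z\|v\|_z,\qquad\|v\|_z^2\le3|\mathfrak a(v,v)|. \tag{15}$$

*1. Shells.* We will choose a large integer $M$ and then $0<\varepsilon<\min\{1/(5M),\rho_0/\pi\}$. Constants in steps 1 to 3 do not depend on these choices. Set

$$r=\frac{4\omega^2\tau}{(c_1\varepsilon)^2},\qquad R_k=2^kr,\qquad\rho_k=\varepsilon r2^{k\vartheta}.$$

If $r\ge\pi/2$, then $\tau\gtrsim\varepsilon^2\omega^{-2}$ and the theorem follows from $|G|\le3\Gamma(1)/|z|$. So assume $r<\pi/2$.

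Let $A_0=\{\operatorname{dist}(x,\cdot)\le R_0\}$ and $A_k=\{R_{k-1}<\operatorname{dist}(x,\cdot)\le R_k\}$ for $k\geq 1$. Let $U_k=\{\operatorname{dist}(x,\cdot)>R_k\}$ for $k\ge1$ and $U_k=\mathbb S$ for $k\le0$. For nonempty $A_k$, we have $\tau\le\rho_k\le\varepsilon R_k\le\rho_0$ and

$$\omega\tau(1+2R_k/\tau)^\vartheta\le\omega\tau(3r/\tau)^{1/2}2^{k\vartheta}<c_1\rho_k .$$

By (14), all caps of radius $\rho_k$ contained in $\{\operatorname{dist}(x,\cdot)\le2R_k\}$ are well sampled. Cover $A_k$ by such caps, with centers in $A_k$ and bounded overlap. They lie in $U_{k-2}$. Lemma B.2 and (11) give, for all $v\in\mathcal H$,

$$\|v\|_{L_2(A_k)}+\tau^{D/2}\sup_{A_k}|v|\lesssim(\rho_k/\tau)^\beta E(v,U_{k-2})^{1/2}. \tag{16}$$

Put $e_k=E(G,U_k)^{1/2}$. By (15) and (16) with $k=0$,

$$\|G\|_z^2\le3|G(x)|\lesssim\tau^{-D/2}(\varepsilon r/\tau)^\beta\|G\|_z,\qquad\text{so}\qquad e_0\lesssim\tau^{-D/2}(\varepsilon r/\tau)^\beta. \tag{17}$$

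*2. A cut with little energy.* Let $k\ge0$ with $U_{k+1}\ne\emptyset$, and set $w=R_k/(5M)$. Divide $A_{k+1}$ into $M$ shells of equal width. By (11), one of them, say $V=\{R'<\operatorname{dist}(x,\cdot)<R'+5w\}$, satisfies $E(G,V)\lesssim e_k^2/M$.

Choose a smooth partition of unity $\psi_-+\psi_0+\psi_+=1$ with $j$-th derivatives $O(w^{-j})$. Its members are supported where $\operatorname{dist}(x,\cdot)$ lies in $[0,R'+2w]$, $[R'+w,R'+4w]$ and $[R'+3w,\pi/2]$, respectively.

Since $\rho_k<w$, we can split $\psi_0$ into pieces with $j$-th derivatives $O(\rho_k^{-j})$, supported in caps $B\subset V$ of radius $\rho_k$ and bounded overlap. These caps are well sampled. By (11), (13), Lemma B.2 and $\tau\le\rho_k$,

$$\|\psi_0G\|_z^2\lesssim E(G,V)\lesssim e_k^2/M.$$

The function $v=\psi_+G$ vanishes at $x$, so $\mathfrak a(G,v)=0$. Its support is disjoint from that of $\psi_-G$. Hence (15) implies

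$$\|v\|_z^2\lesssim M^{-1/2}e_k\|v\|_z+\tau^{2\beta}|\langle\psi_-G,v\rangle_{\mathcal H}|. \tag{18}$$

*3. The nonlocal term.* The support of $\psi_-G$ meets $A_i$ only for $i\le k+1$, and the support of $v$ meets $A_j$ only for $j\ge k+1$. Points in two such pieces have distance at least $R_j/(20M)$. Moreover, $A_i$ has measure $O(R_i^D)$. By (9), Cauchy–Schwarz and (16),

$$\tau^{2\beta}|\langle\psi_-G,v\rangle_{\mathcal H}|\lesssim\sum_{i\le k+1}\sum_{j\ge k+1}\left(\frac M{R_j}\right)^{D+2\beta}(R_iR_j)^{D/2}(\rho_i\rho_j)^\beta\,e_{i-2}\|v\|_z .$$

The powers of $r$ cancel, and the sum over $j$ is geometric with exponent $a':=D/2+2\beta-\vartheta\beta$. Since $v=G$ on $U_{k+1}$, we have $e_{k+1}\lesssim\|v\|_z$. Thus (18) becomes

$$e_{k+1}\le CM^{-1/2}e_k+CM^{D+2\beta}\varepsilon^{2\beta}\,2^{-ka'}\sum_{i=0}^{k+1}2^{i(D/2+\vartheta\beta)}e_{i-2}.$$

This also holds if $U_{k+1}$ is empty.

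*4. Induction.* Suppose that $e_i\le2^{-ia'}e_0$ for all $i\le k$, which is true for $k=0$. Since $a'>D/2+\vartheta\beta$, the last sum is $O(e_0)$. Choosing first $M$ large and then $\varepsilon$ small, independently of $k$, gives $e_{k+1}\le2^{-(k+1)a'}e_0$.

With these constants fixed, $r\sim\omega^2\tau$. Using $a=a'-\vartheta\beta$, (16) and (17), we obtain

$$\tau^{D/2}\sup_{A_k}|G|+\|G\|_{L_2(A_k,\mu_N)}\lesssim\omega^{4\beta}\tau^{-D/2}2^{-ka}.$$

The set $U$ meets $A_k$ only if $1+R/\tau\lesssim\omega^22^k$. Summing over these $k$ completes the proof. $\square$

# C Sampling

## C.1 Concentration

Let $\nu=dx+\mu_N$ and define

$$k_\tau(x,y)=\tau^{-D}\left(1+\operatorname{dist}(x,y)/\tau\right)^{-a},\qquad T_\tau u(x)=\omega_\tau(x)^b\int k_\tau(x,y)|u(y)|\,d\nu(y).$$

Since $a>D$, we have $\int k_\tau(x,y)\,dy\lesssim1$.

**Lemma C.1.** *Let $c_0$ be sufficiently small, $N$ large and $N^{-1/D}\le\tau\lesssim1$.*

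1. *For $p<\infty$, $p\le q\le\infty$ and fixed $u\in L_p$,*
$$\mathbb E\int(T_\tau u)^pd\nu\lesssim\|u\|_p^p,\qquad\|T_\tau u\|_q\lesssim\tau^{-D(1/p-1/q)}\|T_\tau u\|_p .$$
2. *There is an event $\Omega$ of probability at least $1-1/N$, not depending on $\tau$, on which*
$$\sup_x\omega_\tau(x)+\sup_xT_\tau1(x)\lesssim\log^c(2+1/\tau)$$
*for a constant $c$. On $\Omega$, the left side is $O(1)$ if $\tau\ge(\log N/N)^{1/D}$.*

*Proof.* Let $V(x)=\int k_\tau(x,y)\,d\nu(y)$. We claim that all moments of $\omega_\tau(x)$ and $V(x)$ are bounded uniformly in $x$, even conditionally on any two samples.

For $V$, the variables $k_\tau(x,x_i)/N$ are independent and lie in $[0,1]$. Those not conditioned on have total mean $O(1)$, and the other two add at most two. Hence $V(x)$ has a bounded exponential moment.

For $\omega_\tau$, discard the two conditioned samples, which can only increase it. Suppose that (14) fails at $(y,\rho)$ for some $w\ge1$. Choose $j\ge0$ with $\rho':=2^jw\tau\le\rho<2\rho'$. Then $\operatorname{dist}(x,y)\le\tau2^{(j+1)/\vartheta}$. The cap $B(y,\rho)$ contains $B(y',\rho'/2)$ for one of $O(2^{jD/\vartheta})$ points $y'$ of a fixed $\rho'/2$-net. If $c_0$ is small, this smaller cap holds less than half its expected number of samples. Chernoff's inequality and $N\tau^D\ge1$ give

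$$\Pr[\omega_\tau(x)>w]\lesssim\sum_{j\ge0}2^{jD/\vartheta}e^{-c2^{jD}w^D}\lesssim e^{-cw^D},$$

which proves the claim.

By Hölder's inequality,

$$\int(T_\tau u)^pd\nu\le\iint\omega_\tau(x)^{bp}V(x)^{p-1}k_\tau(x,y)|u(y)|^p\,d\nu(y)\,d\nu(x).$$

Expand both copies of $\nu$ and condition on the at most two samples that appear as $x$ or $y$. The claim bounds the expectation by a constant times $\mathbb E\iint k_\tau(x,y)|u(y)|^pd\nu\,d\nu$. The terms with $x=y=x_i$ contribute $O(N^{-1}\tau^{-D}\|u\|_p^p)$. All other terms together contribute $O(\|u\|_p^p)$, because the density is bounded. This is the first estimate.

If $\operatorname{dist}(x,x')\le\tau$, then (14) gives $\omega_\tau(x)\le2\omega_\tau(x')$, so $T_\tau u(x)\lesssim T_\tau u(x')$. Averaging over $x'$ yields $\|T_\tau u\|_\infty\lesssim\tau^{-D/p}\|T_\tau u\|_p$. Interpolation gives the second estimate.

For item 2, let $h_*=C(\log N/N)^{1/D}$ with large $C$. Chernoff's inequality on nets at dyadic radii shows that, with probability at least $1-1/N$,

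$$c_0\rho^D\le\mu_N(B(y,\rho))\lesssim\rho^D\qquad\text{for all }y\text{ and }h_*\le\rho\le1.$$

On this event, $\omega_\tau\le1+h_*/\tau$ and $V\lesssim(1+h_*/\tau)^D$. This proves the last assertion. Finally, if $N\ge\tau^{-2D}$, then $h_*\lesssim\tau$. Otherwise $h_*/\tau\lesssim(\log N)^{1/D}\lesssim\log(2+1/\tau)$. $\square$

## C.2 The Linear Iteration

**Proposition C.2.** *Let $n\ge1$, $t=\gamma n\le h^{-2\beta}$, and let $u$ be a fixed function. Then*

$$\mathbb E\left[1_\Omega\|\mathcal R^nu\|_q\right]\lesssim t^{-\bar s/(2\beta)}\|u\|_{B^s_p}, \tag{19}$$

$$\mathbb E\|\mathcal R^nu\|_{L_1(\mu_N)}\lesssim\min\left\{\|u\|_1,\ t^{-s/(2\beta)}\|u\|_{B^s_p}\right\}. \tag{20}$$

*On $\Omega$, every continuous $v$ satisfies*

$$\|\mathcal R^nv\|_\infty\lesssim\log^c(2+t)\|v\|_\infty, \tag{21}$$

*and every function $v$ that vanishes on $\{\operatorname{dist}(x,\cdot)<r_0\}$ satisfies*

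$$|\mathcal R^nv(x)|\lesssim_{r_0}t^{-s/(2\beta)}\|v\|_N. \tag{22}$$

*Proof.* We use the holomorphic functional calculus, as Li et al. (2024) do for spectral algorithms. Let $\pi_n$ be the complex measure $(1+\gamma z)^n\,dz/(2\pi iz)$ on the positively oriented boundary of

$$\{|z|\le1/t\}\cup\{|z|\le1/\gamma,\ |\arg(-z)|\le\pi/4\}.$$

Each point of this contour has $|\arg z|\le3\pi/4$ or $|z|=1/\gamma\ge2\Gamma(1)$, and is therefore admissible. It also satisfies $\tau=|z|^{1/(2\beta)}\ge t^{-1/(2\beta)}\ge h$.

On the arc $|z|=1/t$, we have $|1+\gamma z|^n\le e$. On the rest of the contour, $|1+\gamma z|^2\le1-(\sqrt2-1)\gamma|z|$, so $|1+\gamma z|^n\le e^{-ct|z|}$. Hence

$$\int|z|^o\,d|\pi_n|\lesssim t^{-o},\qquad0\le o\le1. \tag{23}$$

The residue theorem gives $\int d\pi_n=1$ and $\int(z+\mu)^{-1}d\pi_n=(1-(1-\gamma\mu)^n)/\mu$ for $\mu\in[0,\Gamma(1)]$. Since $H_Nu\in\mathcal H$ for every function $u$, it follows that

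$$\mathcal R^nu=\int\mathcal R_zu\,d\pi_n,\qquad\mathcal R_zu:=u-(z+H_N)^{-1}H_Nu=u-\int G_z(\cdot,y)u(y)\,d\mu_N(y).$$

It therefore suffices to bound $\mathcal R_z$ and integrate with (23).

Theorem B.3 gives $|\mathcal R_zu|\le|u|+CT_\tau u$. With Lemma C.1, this proves (21) and the first bound in (20).

For the polynomial $u_\tau$ in (10), we have

$$\mathcal R_zu_\tau=z(z+H_N)^{-1}u_\tau=z\int G_z(\cdot,y)\,(H^{-1}u_\tau)(y)\,dy.$$

Consequently,

$$|\mathcal R_zu|\lesssim|u-u_\tau|+T_\tau(u-u_\tau)+\tau^{2\beta}T_\tau(H^{-1}u_\tau). \tag{24}$$

Integrate (24) against $\mu_N$ and apply (10) and Lemma C.1 with exponent one. Since $\|u\|_{B^s_1}\le\|u\|_{B^s_p}$, this gives the second bound in (20).

For (19), we may assume $p\le q$, because otherwise replacing $p$ by $q$ changes neither $\bar s$ nor $h$. Take $L_q$ norms in (24) and use (10). Apply item 1 of Lemma C.1 if $p<\infty$, and item 2 if $p=q=\infty$. In both cases, $\mathbb E[1_\Omega\|\mathcal R_zu\|_q]\lesssim\tau^{\bar s}\|u\|_{B^s_p}$.

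Finally, for $v$ as in (22), Cauchy–Schwarz and Theorem B.3 give on $\Omega$

$$|\mathcal R_zv(x)|\lesssim_{r_0}\log^{bc}(2+1/\tau)\,\tau^{a-D/2}\|v\|_N\lesssim\tau^s\|v\|_N,$$

because $a-D/2>s$. $\square$

## C.3 Convergence: Proof of Theorems 2.2 and 2.5

Constants may now depend on $\delta$. We intersect a fixed number of events, each of which fails with probability at most $\delta/10$ once $m$ and $N$ are large. These include $\Omega$ and the event of Lemma D.1.

By Lemma D.1 and Markov's inequality, $\|\kappa^0\|_N\lesssim1+\|f\|_2$. Hence the radius $4\sqrt t\|\kappa^0\|_N$ is at most $\sqrt m$ for large $m$. By (21) and Lemma D.1, items 1 and 2 of Theorem A.1 hold with

$$C_t\lesssim\log^cm,\qquad\eta\lesssim(1+\|f\|_2)\sqrt t\,m^{\epsilon-1/2}, \tag{25}$$

for any fixed $\epsilon>0$. We apply Proposition C.2 conditionally on the initial weights, so that $\kappa^0$ is a fixed function.

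*Proof of Theorem 2.2.* Since $t\le m^\alpha$ with $\alpha<1/3$, (25) gives $4C_t\eta t\le1$ for small $\epsilon$ and $m\ge m_0$. Theorem A.1 implies

$$\|\kappa^n\|_q\le\|\mathcal R^n\kappa^0\|_q+\frac1{2n}\sum_{k<n}\|\mathcal R^k\kappa^0\|_{L_1(\mu_N)}.$$

Multiply the right side by $1_\Omega$ and take the expectation over the samples. By (19), (20) and $s<2\beta$, the result is at most a constant times

$$\Big(t^{-\bar s/(2\beta)}+\frac1n\sum_{k<n}(1+k)^{-s/(2\beta)}\Big)\|\kappa^0\|_{B^s_p}\lesssim t^{-\bar s/(2\beta)}\|\kappa^0\|_{B^s_p}.$$

Markov's inequality gives the first claim. Choosing $n=\lfloor\min\{m^\alpha,h^{-2\beta}\}/\gamma\rfloor$ gives (4). $\square$

*Proof of Theorem 2.5.* Since $\alpha<1/5$, (25) now gives $4C_t\eta t\le\min\{1,1/t\}$. Write $v=\kappa^0-g$. By Theorem A.1,

$$\|\kappa^n\|_{L_q(K)}\le\|\mathcal R^ng\|_q+\sup_K|\mathcal R^nv|+\frac1{2tn}\sum_{k<n}\|\mathcal R^k\kappa^0\|_{L_1(\mu_N)}.$$

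Bound the three terms by (19), (22) and the first part of (20), respectively. We have $\mathbb E\|v\|_N\lesssim\|v\|_2$, $\|\kappa^0\|_1\lesssim\|g\|_{B^s_p}+\|v\|_2$ and $\bar s\le s<2\beta$. Markov's inequality concludes the proof. $\square$

# D Supplementary Material

## D.1 The Finite Width Kernel

Estimates of the following type are known; see Liu et al. (2020) and Zhou et al. (2026a). We give a proof for our initialization and activations, using Gaussian conditioning as in Arora et al. (2019).

**Lemma D.1.** *Let $\epsilon>0$. With probability tending to one as $m\to\infty$, for all $R\le\sqrt m$ and all $\theta,\theta'$ within distance $R$ of $\theta^0$,*

$$\sup_{x,y}|\langle\nabla f_\theta(x),\nabla f_{\theta'}(y)\rangle-\Gamma(x,y)|\lesssim(1+R)\,m^{\epsilon-1/2}.$$

*For $s<1$, the norm $\|f_{\theta^0}\|_{C^s}$ is bounded in probability, uniformly in $m$.*

*Proof.* Define $\varphi^0=x$, $\varphi^\ell=m_\ell^{-1/2}\sigma(f^\ell)$ and

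$$b^{L+1}=1,\qquad c^\ell=m_\ell^{-1/2}(W^\ell)^Tb^{\ell+1},\qquad b^\ell=\sigma'(f^\ell)\odot c^\ell .$$

Then $\nabla_{W^\ell}f_\theta=b^{\ell+1}(\varphi^\ell)^T$. Write $X=O_*(r)$ if every moment of $X/r$ is bounded uniformly in $m,x,y$. Initially, the spectral norms satisfy $\|W^\ell\|=O_*(\sqrt m)$, so $\varphi^\ell$, $b^\ell$ and $c^\ell$ have norms $O_*(1)$.

*1. Forward pass.* Let $A^\ell$ be the Gram matrix of $\varphi^\ell(x),\varphi^\ell(y)$. Let $\bar A^\ell$ have diagonal entries $\Sigma^\ell(1)$ and off-diagonal entries $\Sigma^\ell(x^Ty)$. The diagonal is positive because $\sigma\not\equiv0$.

For $\psi\in\{\sigma,\sigma'\}$, set $F_\psi(A)=\mathbb E_{(u,v)\sim\mathcal N(0,A)}[\psi(u)\psi(v)]$. Since $\psi$ is Lipschitz, $F_\psi$ is locally Lipschitz in the two standard deviations. By Gaussian integration by parts, it is also Lipschitz in the correlation. Together with $|F_\psi(A)|\lesssim1+\|A\|$, this gives

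$$|F_\psi(A)-F_\psi(\bar A^\ell)|\lesssim\|A-\bar A^\ell\|.$$

Given the earlier layers, the pairs $(f_j^{\ell}(x),f_j^{\ell}(y))$ are i.i.d. $\mathcal N(0,A^{\ell-1})$. Moment bounds for independent sums and induction yield

$$A^\ell=\bar A^\ell+O_*(m^{-1/2}),\qquad\frac1{m_\ell}\sum_j\sigma'(f_j^\ell(x))\sigma'(f_j^\ell(y))=\dot\Sigma^\ell+O_*(m^{-1/2}).$$

*2. Backward pass.* We can write $c^\ell=m_L^{-1/2}Q(W^L)^T$, where $Q$ is independent of $W^L$ and $\|Q\|=O_*(1)$. Khintchine's inequality gives

$$\|Pc^\ell\|=O_*(m^{-1/2}) \tag{26}$$

for every orthogonal projection $P$ of rank at most two that is independent of $W^L$.

For $\ell<L$, let $P$ project onto the span of $\varphi^\ell(x),\varphi^\ell(y)$. Define $\hat c^\ell$ like $c^\ell$, keeping $b^{\ell+1}$ but replacing $W^\ell$ by $\tilde WP+W^\ell(I-P)$, where $\tilde W$ is an independent copy of $W^\ell$. Condition on $W^\ell P$ and all other layers. This fixes $f^\ell$ and $b^{\ell+1}$ at $x$ and $y$, while the replacement matrix is standard Gaussian.

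Hence $\|P\hat c^\ell\|=O_*(m^{-1/2})$. Since $c^\ell-\hat c^\ell=P(c^\ell-\hat c^\ell)$, (26) gives $\|c^\ell-\hat c^\ell\|=O_*(m^{-1/2})$. The coordinates of $(\hat c^\ell(x),\hat c^\ell(y))$ are conditionally i.i.d. Gaussian pairs with covariance $\langle b^{\ell+1}(x),b^{\ell+1}(y)\rangle/m_\ell$. With step 1, this implies

$$\langle b^\ell(x),b^\ell(y)\rangle=\dot\Sigma^\ell\,\langle b^{\ell+1}(x),b^{\ell+1}(y)\rangle+O_*(m^{-1/2}).$$

For $\ell=L$, the same identity follows directly from step 1. Thus the initial kernel equals $\Gamma(x,y)+O_*(m^{-1/2})$.

*3. Uniformity.* With probability tending to one, all $\|W^\ell\|\lesssim\sqrt m$. Then $\varphi^\ell,b^\ell,c^\ell$ are Lipschitz in the input with constant $O(\sqrt m)$. The kernel $\Gamma$ is Lipschitz by step 1. Apply Markov's inequality with a high moment on a $1/m$-net. With probability tending to one, the initial kernel is uniformly within $O(m^{\epsilon-1/2})$ of $\Gamma$. In the same way, (26) for coordinate projections gives $\sup_x\|c^\ell(x)\|_{\infty}\lesssim m^{\epsilon-1/2}$.

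*4. Perturbation.* Let $[\cdot]$ denote the change from $\theta^0$ to $\theta$. Since $R\le\sqrt m$, the bounds $\|W^\ell\|\lesssim\sqrt m$ persist. Forward induction gives $\|[f^\ell]\|\lesssim R$ and $\|[\varphi^\ell]\|\lesssim R/\sqrt m$. Moreover,

$$\|[c^\ell]\|\lesssim R/\sqrt m+\|[b^{\ell+1}]\|,\qquad\|[b^\ell]\|\lesssim\|[c^\ell]\|+\|[f^\ell]\|\,\|c^\ell\|_\infty,$$

where the last factor is evaluated at $\theta^0$. Backward induction gives $\|[\nabla f_\theta(x)]\|\lesssim Rm^{\epsilon-1/2}$. The gradients are bounded, so the first claim follows.

Finally, the plain network has $f_{\theta^0}=W^L\varphi^L$. Khintchine's inequality gives $f_{\theta^0}(x)=O_*(1)$ and $f_{\theta^0}(x)-f_{\theta^0}(y)=O_*(|x-y|)$. Kolmogorov's continuity theorem yields the second claim, which is trivial for the centered network. $\square$

## D.2 Proof of Proposition 2.6

Item 1 of Assumption 2.1 is immediate. For item 2, let $(u,v)$ be centered Gaussian with common variance $w>0$ and correlation $\varrho\in(-1,1)$. Gaussian integration by parts gives

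$$\partial_\varrho^j\,\mathbb E[\psi(u)\psi(v)]=w^j\,\mathbb E[\psi^{(j)}(u)\psi^{(j)}(v)],$$

with distributional derivatives on the right. This is bounded for $\psi=\sigma$, $j\le k$, and for $\psi=\sigma'$, $j<k$. For $\psi=\sigma'$ and $j=k$, it equals $c(1-\varrho^2)^{-1/2}+O(1)$ with $c>0$. The singular term comes from the product of the two Dirac masses.

Each correlation $\varrho_\ell(\xi)=\Sigma^\ell(\xi)/\Sigma^\ell(1)$ is a nonconstant power series with nonnegative coefficients and $k$ bounded derivatives. Hence $1-\varrho_\ell(\xi)\sim1-\xi$ on $[0,1]$. Because $\sigma$ is neither even nor odd, $\varrho_1$ contains both even and odd powers. Thus $\sup_{[-1,0]}|\varrho_\ell|<1$ for $\ell=1$, and by composition for all $\ell\ge1$.

By the chain and product rules, the $k$-th derivative of every summand of (2) is $O((1-\xi)^{-1/2})$ on $[0,1)$. For a summand with $1\le\ell\le L-1$, it is also $\gtrsim(1-\xi)^{-1/2}$ near one and bounded on $(-1,0]$. Write $\Gamma=\sum_nb_n\xi^n$. Taking even and odd parts and using that all coefficients are nonnegative, we find for both parities $i$ and large $K$

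$$\sum_{n\equiv i}n^kb_ne^{-n/K}\sim K^{1/2}.$$

In particular, $\sum_{n\le K}n^kb_n\lesssim K^{1/2}$. Hence the indices outside $[K/C,CK]$ contribute only a small fraction of the displayed sum if $C$ is large. After rescaling $K$ and enlarging $C$,

$$\sum_{K\le n\le CK,\ n\equiv i}b_n\sim K^{1/2-k}. \tag{27}$$

Let $\mu_{n,l}=\lambda_l^{(d)}[\xi^n]$ for $n\equiv l\pmod 2$, $n\ge\max\{l,1\}$. By (7), $\mu_{n,l}\sim n^{-D/2}$ for $l\in\{0,1\}$, and

$$\mu_{n,l+2}/\mu_{n,l}=(n-l)/(n+l+d).$$

Multiplying these ratios gives $\mu_{n,l}\lesssim n^{-D/2}e^{-cl^2/n}$ in general, and $\mu_{n,l}\gtrsim n^{-D/2}$ for $n\ge C(1+l)^2$. We have $\lambda_l=\sum_nb_n\mu_{n,l}$. Summing over dyadic blocks and using (27) gives, for $l\ge1$,

$$\lambda_l\lesssim\sum_{K=1,2,4,\dots}K^{1/2-k-D/2}e^{-cl^2/K}\lesssim l^{1-2k-D}.$$

One block with $K\sim(1+l)^2$ gives the matching lower bound for every $l\ge0$. $\square$

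## D.3 Proof of Proposition 2.3

We use the standard bump construction; compare Mathé (1991) and Krieg et al. (2022). Place rescaled copies of a smooth bump, with independent random signs, on disjoint caps of radius $ch$, where $c$ is small:

| Case | Number of caps | Height |
|---|---|---|
| $p\le q$, $p<\infty$ | one | $h^{s-D/p}$ |
| $q<p$ | $2N$ | $h^s$ |
| $p=q=\infty$ | $\sim h^{-D}$ | $h^s$ |

In each case, the derivatives of order $j\ge0$ of the resulting function have $L_p$ norm $O(h^{s-j})$. Jackson's inequality therefore gives $\|f\|_{B^s_p}\lesssim1$.

In the first case, the cap contains no sample with probability at least $1/2$. In the second, at least $N$ caps are always empty. In the third, each cap is empty with probability at least $N^{-1/2}$. These events are pairwise negatively correlated, so Chebyshev's inequality gives an empty cap with probability at least $1/2$.

Given the data and the output $\hat f$, the signs on the empty caps remain independent and uniform. On each such cap, at least one of the two signs makes the $L_q$ error no smaller than the $L_q$ norm of the bump. With conditional probability at least $1/2$, this happens on at least half of the empty caps. In all three cases, the error is then $\gtrsim h^{\bar s}$.

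Averaging over the signs gives a fixed $f$ for which this has probability at least $1/4$. Normalizing $f$ completes the proof. $\square$
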